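# Uniformly valid goodness of fit tests for monotone autoregressions: a logarithmic threshold for the order

Claude

*Autonomous unpublished manuscript*

**Abstract**

For associated variables, tests of a given continuous marginal distribution may be calibrated by estimating the covariance of the limit empirical process. This controls the level only in the limit, and for one law at a time. We construct modified Kolmogorov–Smirnov, Cramér–von Mises and Watson tests whose level is at most $\alpha$, for every sample size $n$, over all stationary monotone autoregressions of a given order $p$. No mixing, covariance decay or smoothness is assumed for this. If $p=o(\log n)$, the guarantee is asymptotically free: with probability tending to one the test agrees with the one based on the true limiting covariance, for every associated null sequence whose empirical process has its usual Gaussian limit and whose indicator covariances are uniformly $O(j^{-\beta})$, $\beta>1$. No test has both properties unless $p=o(\log n)$. If $p\ge 2\log n$, or if the level is required over all associated sequences with geometrically decreasing covariances, no test has asymptotic power above $\alpha$ against independent samples whose density ratio to the null tends uniformly to one, however slowly.

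## 1 Introduction

Let $X_t$, $t\in\mathbb Z$, be a strictly stationary sequence with marginal distribution function $G$. We observe $X_1,\dots,X_n$ and wish to test whether $G$ equals a given continuous distribution function. After applying that function to the data, the variables take values in $[0,1]$ and the hypothesis is that $G$ is uniform. The classical tests reject for large values of a seminorm $\Psi$ of

$$Z_n(x)=\frac1{\sqrt n}\sum_{t=1}^n\big(\mathbb I_{\{X_t\le x\}}-x\big),\qquad x\in[0,1].$$

Under the hypothesis and suitable weak dependence, $Z_n$ has a centered Gaussian limit $Z$ with covariance

$$\Gamma(x,y)=\sum_{j\in\mathbb Z}H_j(x,y),\qquad H_j(x,y)=\mathrm P(X_0\le x,\,X_j\le y)-G(x)G(y).\tag{1}$$

A statistician who knew $\Gamma$ would reject when $\Psi(Z_n)$ exceeds the $(1-\alpha)$-quantile $c_\alpha$ of $\Psi(Z)$. We call this the *oracle test*.

The variables are associated, in the sense of Esary, Proschan, Walkup [6], when any two bounded coordinatewise nondecreasing functions of finitely many of them are nonnegatively correlated. For such variables the convergence of $Z_n$ was obtained by Yu [21], Shao, Yu [19] and Louhichi [11], the last requiring $\mathrm{Cov}(X_0,X_j)=O(j^{-a})$ with $a>4$. Demichev [4] lowered the exponent under a stronger positive dependence of the pairs. With a view to using these theorems for testing, Azevedo, Oliveira [1] studied a kernel estimator of the bivariate distribution functions in (1). Convergence rates for estimators of the whole covariance operator are given by Henriques, Oliveira [8].

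All these results concern a fixed law, and the sample size at which they take effect depends on a decay rate that the statistician does not know. The difficulty is real. Draw, with probability $1-\epsilon$, an independent sequence uniform on $[0,1-\epsilon]$, and otherwise one uniform on $(1-\epsilon,1]$. This is an associated Markov chain with uniform marginal. With probability $1-\epsilon$ the data show no dependence at all, and yet $Z_n(1-\epsilon)=\epsilon\sqrt n$. Very rare switches between the two regimes make the covariances decrease geometrically, with no visible effect on the sample.

We ask whether the calibration can be repaired so that the level is guaranteed with no knowledge of the decay rate, and at what cost in power. The answer depends on the length of the memory. Consider the *monotone autoregressions of order $p$*,

$$X_{t+1}=\Phi(X_{t-p+1},\dots,X_t;\,\varepsilon_{t+1}),\tag{2}$$

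where the innovations are identically distributed and independent of the past, and $\Phi$ is an unknown Borel function, nondecreasing in its first $p$ arguments. This covers linear autoregressions with nonnegative coefficients, squared ARCH processes, and all stochastically monotone Markov chains on the line, such as sampled scalar diffusions. We prove the following.

* There is an explicit test of level at most $\alpha$, for every $n$, over all stationary sequences (2) with uniform marginal (Theorem 3.1).
* If $p=o(\log n)$, this test is asymptotically equivalent to the oracle test at every associated sequence, Markov or not, that satisfies (A1) and (A2) below. It is also consistent against associated alternatives satisfying (A1) and a tail condition (Theorem 4.1).
* The condition $p=o(\log n)$ is necessary for any test to combine this level with this equivalence (Corollary 5.3).
* Some alternatives at distance of order $n^{-1/2}$ remain detectable for $p\le(\log n)/80$. For $p\ge2\log n$, no sequence of independent alternatives whose densities tend uniformly to one is detectable (Theorems 4.1 and 5.1). In particular, association alone is not enough.

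That inference on long-run variances is ill-posed without quantitative restrictions is well known, see Pötscher [14]. The closest positive results known to us are these. Hsu et al. [9] give fully empirical confidence intervals for reversible chains on a finite set. Duchemin, De Castro, Lacour [5] test the stationary density of a uniformly ergodic chain. Wolfer, Kontorovich [20] and Martin et al. [12] treat hypotheses that specify the transition mechanism, which is here a nuisance parameter. For the mean of bounded independent variables, Romano, Wolf [16] combine a guaranteed level with asymptotic efficiency. We know of no earlier result of this kind for the marginal law of a nonparametric class of dependent real sequences without mixing bounds.

## 2 Definitions and assumptions

Throughout, $\alpha\in(0,1)$ is fixed and $\Psi$ is a measurable seminorm on $D[0,1]$ such that $\Psi(z)\le\sup|z|$, and $\Psi(z)>0$ for every nonzero continuous $z$ vanishing at $0$ and $1$. This includes the Kolmogorov–Smirnov statistic and the square roots of the Cramér–von Mises and Watson statistics, but not the Anderson–Darling statistic.

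Let $\mathcal M_p$ be the set of laws of stationary $[0,1]$-valued sequences of the form (2) with uniform marginal. Ergodicity is not required. The following assumptions are used only to study the asymptotic behaviour of the test.

**(A1)** The sequence is strictly stationary and associated, and $\sup_{x,y}H_j(x,y)=O(j^{-\beta})$ for some $\beta>1$;

**(A2)** $G$ is uniform, and $Z_n$ converges in distribution in $D[0,1]$ to a centered Gaussian process $Z$ with continuous paths and covariance (1);

**(A3)** $G$ is not uniform, $\mathrm E\log\frac1{X_0(1-X_0)}<\infty$, and for some $\nu\ge1$ we have $G(x)\ge x^\nu$ and $1-G(1-x)\ge x^\nu$ whenever $0<x\le1/e$.

Both (A1) and (A2) hold for uniform associated variables with $\mathrm{Cov}(X_0,X_j)=O(j^{-a})$, $a>4$. This follows from [11] and the inequality $H_j\le C\,\mathrm{Cov}^{1/3}(X_0,X_j)$, see [17] and [1].

Under (A1) and (A2), $\Gamma(x,x)\ge x(1-x)$, so $\Psi(Z)>0$ almost surely. As for any nondegenerate continuous seminorm of a centered Gaussian element, the distribution function of $\Psi(Z)$ is log-concave and maps $(0,\infty)$ into $(0,1)$. It is therefore continuous and strictly increasing on $[0,\infty)$. We write $\varphi_n^*=\mathbb I_{\{\Psi(Z_n)>c_\alpha\}}$ for the oracle test.

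We now define our test $\varphi_n$. Put

$$k=\lceil\log n\rceil,\quad \eta=k^{-3},\quad w=\lceil n^{1/4}\rceil,\quad m=\lceil n^{1/16}\rceil,\quad M=m^2,\quad \ell=\Big\lfloor\frac{n-p}{m+M}\Big\rfloor,\quad N=M\ell,$$

$$K=4p+k,\qquad L=\max\Big\{4p,\tfrac13\sqrt{p\log n}\Big\},\qquad b=\frac{KwM}{\eta\sqrt N},$$

$$\delta=3\eta+\frac{3b}\alpha+2k\,\frac{n^{2/3}+3Kw/\alpha}{n^{3/4}}.$$

If $\ell<w$ or $\delta\ge\alpha$, the test accepts, and we exclude these cases from now on. For $p\le\log n$ they do not occur when $n$ is large, and $\delta\to0$.

**The statistic.** Let $\xi_t=(X_{t-p+1},\dots,X_t)$. Inequalities between points of $[0,1]^p$ are coordinatewise. Define

$$\psi^-(y)=\min\{\log(1/y),L\},\qquad\psi^+(y)=\psi^-(1-y),\qquad\psi=\psi^-+\psi^+,\qquad\mu=\int_0^1\psi\le2,$$

and the set of non-extreme states

$$B=\Big\{x\in[0,1]^p:\ \sum_{i=1}^p\psi(x_i)<L\Big\}.$$

Let $f=(f_0,\dots,f_{k-1})$, where

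$$f_0(x)=\frac2L\sum_{i=1}^p\big(\psi(x_i)-\mu\big),\qquad f_j(x)=\mathbb I_{\{x_p\le j/k\}}-\frac jk,\quad 1\le j<k.$$

Under the hypothesis, $\mathrm Ef(\xi_t)=0$. With $|\cdot|$ the Euclidean norm, and because $L\ge4p$,

$$|f|\le K,\qquad f_0\ge1\ \text{ outside }B.\tag{3}$$

For $z=(z_0,\dots,z_{k-1})\in\mathbb R^k$, let $\Pi z$ be the polygonal function with values $0,z_1,\dots,z_{k-1},0$ at the points $j/k$, $0\le j\le k$, and put

$$T(z)=z_0+\Psi(\Pi z).$$

Then $|T(z)-T(z')|\le2|z-z'|$. Since $\Psi(\Pi f(x))\le1$, it follows from (3) that

$$T(z+sf(x))\ge T(z)\qquad\text{for } s\ge0,\ x\notin B.\tag{4}$$

This is the purpose of the extra coordinate $z_0$. Time spent in extreme states can only increase $T$, so extreme regimes that the sample happens to miss will work against rejection.

**The critical value.** Let $t_i=p+(m+i)\ell$ for $-m\le i\le M$. For the block $[t_{i-1},t_i)$ define

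$$D_i=\frac1{\sqrt N}\sum_{t_{i-1}\le t<t_i}f(\xi_t),\qquad R_i=\frac1{\sqrt N}\max_{t_{i-1}\le s\le t_i}\Big|\sum_{t_{i-1}\le t<s}f(\xi_t)\Big|.$$

Let $\sigma_i$ be the first time in the block at which $\xi_t\in B$, with $\sigma_i=t_i$ if there is none. For $0\le i\le M$ put

$$S_i=\sum_{j=1}^iD_j,\qquad V_i=\sum_{j=1}^iD_jD_j^{\top},\qquad\text{and let}\quad\widehat\Sigma=m\sum_{j=1-m}^0D_jD_j^\top+2\eta^2I.$$

Apart from the term $2\eta^2I$, the entries of $\widehat\Sigma$ with nonzero indices are weighted sums of empirical versions of the terms of (1), computed from an initial segment of the data. With $\mathcal N$ an independent standard Gaussian vector, let $\widehat c$ be the $(1-\alpha+\delta)$-quantile of $T(\widehat\Sigma^{1/2}\mathcal N)$ given the data.

**The checks.** Write $\preceq$ for the order of symmetric matrices, and consider the observable conditions:

**(C1)** every $x\in B$ satisfies $\xi_s\le x\le\xi_t$ for some $s,t\in[p,p+w)$;

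**(C2)** $\sigma_i<t_{i-1}+w$ for $1\le i\le M$;

**(C3)** $\sum_{i=1}^MR_i^3\le\eta^6$;

**(C4)** $\eta^2I\preceq\widehat\Sigma-V_M\preceq3\eta^2I$.

Let $E_1$ be the event that (C2), (C3), (C4) hold and $T(S_M)\ge\widehat c+4/k$. A second event handles gross departures from the hypothesis. Let $E_2$ be the event that $\sigma_1<t_1$ and, for one of the functions $h=f_0\pm f_j$, $1\le j<k$,

$$\min_{\sigma_1\le s\le n}\ \sum_{\sigma_1\le t<s}h(\xi_t)\ge-n^{2/3}\qquad\text{and}\qquad\sum_{\sigma_1\le t<n}h(\xi_t)\ge n^{3/4}.$$

*The test rejects, and we write $\varphi_n=1$, when (C1) holds and $E_1\cup E_2$ occurs.*

The tuning constants are chosen to keep the proofs short. With them the test never rejects until $n$ is extremely large, so its role is to establish what can be achieved uniformly over $\mathcal M_p$. Sections 3 and 4 treat its level and power, and Section 5 contains the impossibility results. Section 6 gives, for $p=1$, a simple test that needs no such constants but comes with a weaker statement about power.

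Several ideas in the proofs are borrowed. Enclosing a monotone chain between extreme trajectories is familiar from Propp, Wilson [15], and monotone solutions of Poisson's equation are studied by Glynn, Infanger [7]. Reading Lindeberg's argument as a betting strategy is taken from Shafer, Vovk [18], see also Koning, van Meer [10]. The use of the realized variance as a clock appears in Bick [2].

## 3 Level of the test

**Theorem 3.1** *For every $n$, every $p\ge1$ and every law in $\mathcal M_p$, we have $\mathrm P(\varphi_n=1)\le\alpha$.*

We divide the proof into lemmas. Fix a law in $\mathcal M_p$, let $\mathcal F_t=\sigma(X_s,\,s\le t)$, and put

$$Qh(x)=\mathrm E\,h\big(x_2,\dots,x_p,\Phi(x;\varepsilon_1)\big).$$

Then $\mathrm E[h(\xi_{t+1})\mid\mathcal F_t]=Qh(\xi_t)$, and $Q$ preserves monotonicity. Let $\theta$ be the probability of (C1). If $\theta\le\alpha$ there is nothing to prove, so *we assume $\theta>\alpha$ throughout this section*. The first lemma turns this into a substitute for a mixing bound.

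**Lemma 3.2** *Let $h:[0,1]^p\to[0,1]$ be Borel and monotone, $0<\rho<1$, and $v=\sum_{j\ge0}\rho^jQ^jh$. Then $\sup_Bv-\inf_Bv\le2w/\alpha$.*

**Proof :** The function $v$ is bounded and monotone, and $v-Qv=h-(1-\rho)Qv$ takes values in $[-1,1]$. Put $a=\inf_Bv$ and $a'=\sup_Bv$, and suppose $a<a'$. On (C1), the sequence $v(\xi_t)$, $p\le t<p+w$, takes a value $\le a$ and a value $\ge a'$. So it crosses $[a,a']$ upwards or downwards.

Let $Y_t=(v(\xi_t)-a)^+$ and $\Delta_t=\mathrm E[Y_{t+1}\mid\mathcal F_t]-Y_t$. Jensen's inequality gives $\Delta_t\ge-1$, and stationarity gives $\mathrm E\Delta_t=0$. Hence $\mathrm E\Delta_t^+\le1$.

Let $\sigma$ be the first $t\ge p$ with $v(\xi_t)\le a$, and $\tau$ the first $t\ge\sigma$ with $v(\xi_t)\ge a'$, both truncated at $p+w-1$. Either $Y_\sigma=0$ or $\tau=\sigma$, so $Y_\tau-Y_\sigma\ge0$. If there is an upward crossing, then $Y_\tau-Y_\sigma\ge a'-a$. Therefore

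$$(a'-a)\,\mathrm P(\text{upward crossing})\le\mathrm E(Y_\tau-Y_\sigma)=\mathrm E\sum_{\sigma\le t<\tau}\Delta_t\le w.$$

The same argument applied to $(a'-v(\xi_t))^+$ treats downward crossings. Thus $(a'-a)\theta\le2w$. ■

This says nothing about states outside $B$, where the sequence may be trapped for arbitrarily long. Those states are handled by a sign condition. Call $\lambda\in\mathbb R^k$ *admissible* if $\lambda\cdot f\ge0$ outside $B$.

**Lemma 3.3** *Let $\sigma\le\tau$ be bounded stopping times such that $\xi_\sigma\in B$ whenever $\sigma<\tau$. Let $\lambda$ be an admissible $\mathcal F_\sigma$-measurable vector with $|\lambda|\le A$, for a constant $A$. Then*

$$\mathrm E\sum_{\sigma\le t<\tau}\lambda\cdot f(\xi_t)\le\frac{2AKw}\alpha.$$

**Proof :** Let $F=\sum_{j\ge0}\rho^jQ^jf$, with $0<\rho<1$. First fix an admissible vector $\lambda$ with $|\lambda|\le A$, and put $v=\lambda\cdot F$. Up to an additive constant, $\lambda\cdot f$ is a linear combination of monotone $[0,1]$-valued functions, with coefficients whose absolute values add up to $4p|\lambda_0|+\sum_{j\ge1}|\lambda_j|\le KA$. By Lemma 3.2,

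$$\sup_Bv-\inf_Bv\le2AKw/\alpha.\tag{5}$$

We claim that $a:=\inf_Bv$ is nonpositive and is also the infimum $a_0$ of $v$ over the whole cube. Outside $B$ we have $v=\lambda\cdot f+\rho Qv\ge\rho a_0$. Hence $a_0\ge\min\{a,\rho a_0\}$, which forces $a_0\ge\min\{a,0\}$. If $a>0$, then $v$ would be nonnegative everywhere and positive on $B$. This is impossible, because $\mathrm Ev(\xi_0)=0$, while $\mathrm P(\xi_0\in B)>0$ by (3) and $\mathrm Ef_0(\xi_0)=0$. The claim follows.

Consequently $\rho^jv\ge a$ everywhere, for every $j\ge0$, and (5) gives

$$v(x)-\rho^jv(y)\le2AKw/\alpha\qquad\text{for }x\in B,\ y\in[0,1]^p,\ j\ge0.\tag{6}$$

Now $F=f+\rho QF$, so optional stopping yields

$$\mathrm E\Big[\sum_{\sigma\le t<\tau}\rho^{t-\sigma}f(\xi_t)\,\Big|\,\mathcal F_\sigma\Big]=\mathrm E\big[F(\xi_\sigma)-\rho^{\tau-\sigma}F(\xi_\tau)\,\big|\,\mathcal F_\sigma\big].$$

Take the scalar product with the random vector $\lambda$. The variable on the right vanishes if $\sigma=\tau$, and is bounded above by (6) otherwise. Take expectations and let $\rho\uparrow1$. ■

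For $z\in\mathbb R^k$ and $\Lambda\succeq\eta^2I$, define

$$u(z,\Lambda)=\mathrm P\big(T(z+\Lambda^{1/2}\mathcal N)>\widehat c\,\big),$$

where only $\mathcal N$ is integrated out. Gradients are taken in $z$.

**Lemma 3.4** *The vector $\nabla u(z,\Lambda)$ is admissible and has norm at most $1/\eta$. If $D\in\mathbb R^k$ and $\Lambda-DD^\top\succeq\eta^2I$, then*

$$\big|u(z+D,\Lambda-DD^\top)-u(z,\Lambda)-\nabla u(z,\Lambda)\cdot D\big|\le3|D|^3/\eta^3.$$

**Proof :** Admissibility follows from (4). The function $u(\cdot,\Lambda)$ is the convolution of a $[0,1]$-valued function with the centered Gaussian density of covariance $\eta^2I$. The $j$th Hermite polynomial has second moment $j!$, so the $j$th derivative of $u(\cdot,\Lambda)$ along a unit vector is bounded by $\sqrt{j!}\,\eta^{-j}$.

Put $\phi(s)=u(z+sD,\Lambda-DD^\top)$ and let $\zeta$ be standard normal. Then $u(z+sD,\Lambda)=\mathrm E\phi(s+\zeta)$, so the quantity to be bounded is $|\phi(1)-\mathrm E\phi(\zeta)-\mathrm E\phi'(\zeta)|$. This expression vanishes for quadratic polynomials. By Taylor's formula it is at most

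$$\Big(\tfrac16+\tfrac16\mathrm E|\zeta|^3+\tfrac12\Big)\sup|\phi'''|\le\sup|\phi'''|\le\sqrt6\,|D|^3/\eta^3.\qquad■$$

**Proof (of Theorem 3.1) :** Put $\Lambda_i=\widehat\Sigma-V_i$. For $1\le i\le M$, let $\lambda_i=\nabla u(S_{i-1},\Lambda_{i-1})$ if $\Lambda_{i-1}\succeq\eta^2I$, and $\lambda_i=0$ otherwise. This vector is admissible and $\mathcal F_{t_{i-1}}$-measurable. Let $\gamma_t=N^{-1/2}\lambda_i\cdot f(\xi_t)$ if $\sigma_i\le t<t_i$ for some $i\ge1$, and $\gamma_t=0$ otherwise. Define

$$W_s=\alpha-\delta+2\eta+b+\sum_{t_0\le t<s}\gamma_t,\qquad t_0\le s\le t_M.$$

Let $\tau$ be the first $t\in[t_0,t_M)$ with $W_{t+1}<0$, and $\tau=t_M$ if there is none. As $W_{t+1}$ is $\mathcal F_t$-measurable, $\tau$ is a stopping time, and $W_\tau\ge0$. Applying Lemma 3.3 in each block, with the stopping times $\sigma_i$ and $\sigma_i\vee(\tau\wedge t_i)$ and with $A=1/\eta$, we find

$$\mathrm EW_\tau\le\alpha-\delta+2\eta+b+2b/\alpha.\tag{7}$$

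Suppose that $E_1$ occurs. By (C4), $\Lambda_i\succeq\Lambda_M\succeq\eta^2I$ for all $i$. Also $u(0,\widehat\Sigma)\le\alpha-\delta$, by the definition of $\widehat c$. Summing Lemma 3.4 and using (C3),

$$\alpha-\delta+\sum_{j=1}^i\lambda_j\cdot D_j\ge u(S_i,\Lambda_i)-3\eta^3,\qquad0\le i\le M.$$

Here $3\eta^3\le\eta$, since $3\eta\le\delta<1$. By (C2) and (3), the terms omitted from $W$ before the times $\sigma_i$ have total absolute value at most $b$. By (C3), an incomplete block contributes at most $R_i/\eta\le\eta$ in absolute value. Hence $W_s\ge0$ for all $s$, so that $\tau=t_M$ and $W_\tau\ge u(S_M,\Lambda_M)$. As $T(S_M)\ge\widehat c+4/k$, condition (C4) gives

$$1-u(S_M,\Lambda_M)\le\mathrm P\big(|\Lambda_M^{1/2}\mathcal N|\ge2/k\big)\le\tfrac34k^3\eta^2\le\eta.$$

Thus $W_\tau\ge1-\eta$ on $E_1$, and (7) yields

$$\mathrm P(E_1)\le\alpha-\delta+3\eta+3b/\alpha.\tag{8}$$

Finally let $h=f_0\pm f_j$. By (3) it corresponds to an admissible vector of norm $\sqrt2$. If $\sigma_1<t_1$, let $\tau'$ be the first $t\ge\sigma_1$ with $\sum_{\sigma_1\le s\le t}h(\xi_s)<-n^{2/3}$, truncated at $n$. Otherwise let $\tau'=\sigma_1$. The variable $n^{2/3}+\sum_{\sigma_1\le t<\tau'}h(\xi_t)$ is nonnegative, and by Lemma 3.3 its mean is at most $n^{2/3}+3Kw/\alpha$. It is at least $n^{3/4}$ when $h$ realizes $E_2$. Therefore

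$$\mathrm P(E_2)\le2k\,(n^{2/3}+3Kw/\alpha)\,n^{-3/4}.$$

Adding this to (8) gives $\alpha$, by the definition of $\delta$. ■

## 4 The behaviour of the power

From now on $p=p_n$ may depend on $n$. Let $\mathrm P_0$ be the law of independent uniform variables. For bounded $h$ with $\int_0^1h=0$, let $\mathrm P_{n,h}$ be the law of $n$ independent variables with density $1+h/\sqrt n$. These laws are contiguous to $\mathrm P_0$, since the likelihood ratios have second moment at most $\exp\int h^2$. With $\Delta_h(x)=\int_0^xh$,

$$\Psi(Z_n)\ge\Psi(\Delta_h)-\sup|Z_n-\Delta_h|,\tag{9}$$

and under $\mathrm P_{n,h}$ the last term is Kolmogorov's statistic, whose law does not depend on $h$.

**Theorem 4.1**

*(i) Suppose $p_n=o(\log n)$, and that (A1) and (A2) hold. Then $\mathrm P(\varphi_n\ne\varphi_n^*)\to0$. In particular $\mathrm P(\varphi_n=1)\to\alpha$, and the difference between the powers of the two tests tends to zero along every sequence of alternatives contiguous to $\mathrm P$.*

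*(ii) Suppose $p_n=o(\log n)$, and that (A1) and (A3) hold. Then $\mathrm P(\varphi_n=1)\to1$.*

*(iii) Suppose $p_n\le(\log n)/80$ for large $n$. Let $h$ be bounded and not almost everywhere zero, with $h(1-x)=-h(x)$. Then*
$$\lim_{\gamma\to\infty}\ \liminf_{n\to\infty}\ \mathrm P_{n,\gamma h}(\varphi_n=1)=1.$$

No Markov property is assumed in this section. We may take $\beta<3/2$ in (A1), and we put $r=2\beta\in(2,3)$. We write $A\lesssim A'$ for $A\le C(\log n)^CA'$, with $C$ depending only on the law. Since $p_n\le\log n$ for large $n$, the numbers $k$, $K$ and $1/\eta$ are all $\lesssim1$.

Following Newman [13], write $g\ll g^*$ if $|g(y)-g(x)|\le g^*(y)-g^*(x)$ whenever $x\le y$. Applying association to the nondecreasing functions $g_1^*\pm g_1$ and $g_2^*\pm g_2$ gives

$$|\mathrm{Cov}(g_1,g_2)|\le\mathrm{Cov}(g_1^*,g_2^*)\qquad\text{if }g_1\ll g_1^*,\ g_2\ll g_2^*.\tag{10}$$

Each of the functions $f_0$, $f_j$ and $f_0\pm f_j$, $1\le j<k$, is bounded by $K$ and is $\ll f^*$, where

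$$f^*(x)=\frac2L\sum_{i=1}^p\big(\psi^+(x_i)-\psi^-(x_i)\big)+\sum_{j=1}^{k-1}\mathbb I_{\{x_p>j/k\}}.$$

This is a sum of nondecreasing functions of single coordinates, whose oscillations add up to at most $K$. So (A1) implies

$$\mathrm{Cov}\big(f^*(\xi_0),f^*(\xi_t)\big)\le K^2\max_{|i|<p}\ \sup H_{t+i}\lesssim(1+|t|)^{-\beta}.\tag{11}$$

The next lemma uses the doubling argument of Birkel [3].

**Lemma 4.2** *Suppose (A1) holds and $p_n\le\log n$. Let $h\ll f^*$ with $|h|\le K$, and put $U_s=\sum_{t=1}^s\big(h(\xi_t)-\mathrm Eh(\xi_t)\big)$. Then, uniformly in $h$ and $s\ge1$,*
$$\mathrm E\max_{t\le s}|U_t|^r\lesssim s^{r/2}.$$

**Proof :** By (10) and (11), $\mathrm EU_s^2\lesssim s$. With $U_s'=U_{2s}-U_s$,

$$\mathrm E|U_{2s}|^r\le2\,\mathrm E|U_s|^r+7\,\mathrm E|U_s|^{r-1}|U_s'|+7\,\mathrm E|U_s||U_s'|^{r-1}.$$

On the range of $U_s$, the function $|y|^{r-1}$ is Lipschitz with constant $\lesssim s^{r-2}$. By (11), the sums of $f^*(\xi_t)$ over two adjacent intervals of length $s$ have covariance $\lesssim s^{2-\beta}$. Hence (10) bounds each mixed moment by

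$$\mathrm E|U_s|^{r-1}\,\mathrm E|U_s|+C(\log n)^Cs^{r-\beta}\lesssim s^{r/2}.$$

Since $r>2$, iteration gives $\mathrm E|U_{2^j}|^r\lesssim2^{jr/2}$. A dyadic decomposition then yields

$$\Big\|\max_{t\le2^J}|U_t|\Big\|_r\le\sum_{j=0}^J2^{(J-j)/r}\,\|U_{2^j}\|_r\lesssim2^{J/2}.\qquad■$$

The logarithmic restriction on the order comes from the following lemma.

**Lemma 4.3** *Suppose (A1) holds. Suppose also either that $G$ is uniform and $p_n\le(\log n)/80$, or that (A3) holds and $p_n=o(\log n)$. Then (C1) holds with probability tending to one.*

**Proof :** Take $\nu=1$ in the uniform case. For $x\in B$, the positive integers $a_i=\lceil\log(1/x_i)\rceil$ have sum at most $L+p$, and every point of the box $\prod_i[0,e^{-a_i}]$ lies below $x$. There are at most $2^{L+p}$ such boxes. By association, $\xi_t$ falls in each of them with probability at least $\prod_iG(e^{-a_i})\ge e^{-\nu(L+p)}$.

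The indicator of the box is $\ll\sum_i\mathbb I_{\{x_i>e^{-a_i}\}}$. By (10) and (A1), the number of visits to it during $w$ steps has variance at most $Cp^2w$. The boxes lying above the points of $B$ are treated symmetrically. By Chebyshev's inequality, (C1) fails with probability at most

$$Cp^2\,(2e^{2\nu})^{L+p}/w.$$

In the uniform case $L\le(\log n)/20$ and $L+p\le(\log n)/16$, so this is $\lesssim n^{3/16-1/4}$. In the other case $L+p=o(\log n)$, so it is at most $n^{-1/4+o(1)}$. ■

**Lemma 4.4** *Suppose (A1) holds, $G$ is uniform and $p_n\le\log n$. Let $\Sigma=M\,\mathrm E D_1D_1^\top$. Then*

$$\|V_M-\Sigma\|+\|\widehat\Sigma-2\eta^2I-\Sigma\|=o_{\mathrm P}(\eta^2)\tag{12}$$

*in operator norm. Moreover, (C2), (C3) and (C4) hold with probability tending to one, and $\mathrm P(E_2)\to0$.*

**Proof :** Put $Y_i=mD_i$, so that $\mathrm E|Y_i|^r\lesssim1$ by Lemma 4.2. The matrices $V_M$ and $\widehat\Sigma-2\eta^2I$ are averages of $Y_iY_i^\top$ over $M$ and $m$ consecutive blocks, respectively.

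Fix an entry, and clip the two coordinates of $Y_i$ involved to the interval $[-m^{1/4},m^{1/4}]$. This changes their product by $\lesssim m^{(2-r)/4}$ in $L^1$. The clipped product is $\ll2m^{1/4}\ell^{-1/2}\sum_{t_{i-1}\le t<t_i}f^*(\xi_t)$. By (10) and (11), its average over at least $m$ consecutive blocks has variance $\lesssim m^{-1/2}$. Both errors are negative powers of $n$, up to logarithms. This proves (12), and (C4) follows.

If $\xi_t$ avoids $B$ during $w$ given steps, the corresponding sum of $f_0(\xi_t)$ is at least $w$, by (3). This has probability $\lesssim1/w$. So (C2) fails with probability $\lesssim M/w=O(n^{-1/8})$.

By Lemma 4.2, $\mathrm E\sum_iR_i^r\lesssim m^{2-r}$. As $(\sum_iR_i^3)^{r/3}\le\sum_iR_i^r$, this gives (C3). The same lemma shows that the sums of the functions $f_0\pm f_j$ over subintervals of $[p,n]$ are uniformly $o_{\mathrm P}(n^{2/3})$. Hence $\mathrm P(E_2)\to0$. ■

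**Proof (of Theorem 4.1) :** Suppose first that (A1) and (A2) hold and $p_n\le(\log n)/80$. We begin with the extra coordinate. We have $|\psi'(x)|\le1/(x(1-x))$ and $0\le H_j(x,y)\le\min\{x(1-x),y(1-y)\}$. Choose $\epsilon>0$ with $\beta(1-2\epsilon)>1$. Hoeffding's covariance identity gives

$$|\mathrm{Cov}(\psi(X_0),\psi(X_j))|\le(\sup H_j)^{1-2\epsilon}\Big(\int_0^1(x(1-x))^{\epsilon-1}dx\Big)^2.$$

This bound is summable in $j$ and does not involve $L$. By Minkowski's inequality,

$$\mathrm{Var}\Big(\sum_{t=1}^sf_0(\xi_t)\Big)\le C\,(p/L)^2\,s,\qquad s\ge1.\tag{13}$$

Write $S^{(j)}$ for the coordinates of $S_M$. The times in $[1,n]$ not used in $S_M$ form two intervals of total length $n-N=O(n/m)$. Hence $\mathrm E\max_{j\ge1}|S^{(j)}-Z_n(j/k)|^2\lesssim1/m$. By (A2), $Z_n$ differs from its polygonal interpolation by $o_{\mathrm P}(1)$, uniformly. Therefore

$$T(S_M)=S^{(0)}+\Psi(Z_n)+o_{\mathrm P}(1).\tag{14}$$

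For $i,j\ge1$, uniformly,

$$\Sigma_{ij}=\sum_{|t|<\ell}\Big(1-\frac{|t|}\ell\Big)H_t\Big(\frac ik,\frac jk\Big)=\Gamma\Big(\frac ik,\frac jk\Big)+O(\ell^{1-\beta}).$$

By (12), with probability tending to one, the matrix $\big(\widehat\Sigma_{ij}-\Gamma(i/k,j/k)\big)_{i,j\ge1}$ has its eigenvalues in $[0,3\eta^2]$. On this event, given the data, the last $k-1$ coordinates of $\widehat\Sigma^{1/2}\mathcal N$ are distributed as $(Z(j/k))_{j}$ plus an independent vector of mean square norm at most $3k\eta^2\to0$. By (12) and (13), the remaining coordinate has variance at most $C(p/L)^2+o_{\mathrm P}(1)$. Since $\delta\to0$, we conclude that

$$\mathrm P(\widehat c\le C_0)\to1\ \text{ for some constant }C_0,\qquad\text{and}\qquad\widehat c\xrightarrow{\ \mathrm P\ }c_\alpha\ \text{ if }p/L\to0.\tag{15}$$

(i) If $p_n=o(\log n)$, then $p/L\to0$, and $S^{(0)}\to0$ in probability by (13). By Lemmas 4.3 and 4.4, with probability tending to one the test rejects exactly when $T(S_M)\ge\widehat c+4/k$. The conclusion follows from (14) and (15), because $\Psi(Z_n)$ converges in distribution to $\Psi(Z)$, which has no atom at $c_\alpha$.

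(ii) Condition (C1) holds with probability tending to one, by Lemma 4.3. By (A3), $|\mathrm Ef_0(\xi_0)|=O(p/L)\to0$. As in Lemma 4.4, it follows that $\sigma_1<t_0+w\le t_1$ with probability tending to one.

Let $d=\sup_x|G(x)-x|>0$. Since $G$ is monotone, $\max_j|G(j/k)-j/k|\ge d-1/k$. So for large $n$ one of the functions $f_0\pm f_j$ has mean at least $d/2$. By Lemma 4.2, its centered sums over subintervals of $[p,n]$ are uniformly $o_{\mathrm P}(n^{2/3})$. As $t_1=o(n)$, we get $\mathrm P(E_2)\to1$.

(iii) The law $\mathrm P_0$ satisfies (A1) and (A2). By contiguity, (14) remains true under $\mathrm P_{n,\gamma h}$, and the four checks and the inequality $\widehat c\le C_0$ still hold with probability tending to one. The constant $C_0$ does not depend on $\gamma$.

Since $\psi$ is symmetric about $1/2$, we have $\int\psi h=0$. So $S^{(0)}$ is centered under $\mathrm P_{n,\gamma h}$, and for large $n$ its variance is bounded by an absolute constant. The conclusion follows from (9) and (14), because $\Psi(\Delta_{\gamma h})=\gamma\Psi(\Delta_h)\to\infty$. ■

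## 5 Autoregressions of logarithmic order

We now show that the restriction on $p_n$ is inherent in the problem, even if the level is required only over well behaved sequences. Let $\mathcal G_p\subset\mathcal M_p$ consist of the laws that are associated and have geometrically decreasing covariances. Each of them satisfies (A1) and (A2).

**Theorem 5.1** *Let $\phi_n$ be any tests, possibly randomized, such that*

$$\limsup_{n\to\infty}\ \sup_{\mathcal G_{p_n}}\mathrm E\phi_n\le\alpha.$$

*(i) If $\limsup p_n/\log n>0$, then $\mathrm E|\phi_n-\varphi_n^*|$ does not tend to zero under $\mathrm P_0$.*

*(ii) If $p_n\ge2\log n$, and $g_n$ are densities on $[0,1]$ with $\sup|g_n-1|\to0$, then $\limsup\mathrm E\phi_n\le\alpha$ when the observations are independent with density $g_n$.*

The proof hides the difference between an alternative and the uniform law in two regimes that are rarely entered. Fix $a\in(0,1)$, and put $I_0=[0,a]$ and $I_1=(a,1]$. Given a positive density $g$ bounded by a constant $c$, let

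$$q_i=\int_{I_i}g,\qquad s_i=\int_{I_i}(c-g),\qquad i=0,1.$$

Then $q_0+q_1=1$ and $s_0+s_1=c-1$.

**Lemma 5.2** *Suppose that $c-g\ge s_i\,g$ on $I_i$, for $i=0,1$. Then for every $p\ge2$ there is a law in $\mathcal G_p$ under which, for every $n$, the total variation distance between $(X_1,\dots,X_n)$ and an independent sample with density $g$ is at most*

$$\sum_{i:\,s_i>0}\big(s_i+nq_i^p\big).$$

**Proof :** Given the past, let $X_{t+1}$ have density

$$g^{(i)}=\frac{q_i^p\,g+(c-g)\,\mathbb I_{I_i}}{q_i^p+s_i}\qquad\text{if }\xi_t\in I_i^p,$$

and density $g$ if $\xi_t$ lies in neither cube. By assumption, $g^{(i)}\ge g$ on $I_i$, and clearly $g^{(i)}\le g$ on $I_{1-i}$. So $g^{(0)},g,g^{(1)}$ are stochastically increasing, in this order. Also $I_0^p$ is a lower set and $I_1^p$ is an upper set. Taking for $\Phi(x;\cdot)$ the conditional quantile function, with uniform innovations, we obtain a recursion (2) that is nondecreasing in all its arguments.

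The labels of the intervals containing the last $p$ values form an irreducible aperiodic chain on $\{0,1\}^p$. Given all the labels, the $X_t$ are independent, and the law of each depends on $p+1$ consecutive labels. Hence there is a stationary version, its covariances decrease geometrically, and it is the limit in law of the recursion started at a fixed point. That recursion is a nondecreasing function of independent variables. So the limit is associated, by [6].

We compute the marginal. The sequence consists of alternating independent runs in $I_0$ and $I_1$. A run in $I_i$ reaches length $j\le p$ with probability $q_i^{j-1}$. After reaching length $p$, it ends at each step with probability $q_i^pq_{1-i}/(q_i^p+s_i)$. The expected numbers of times in such a run with $\xi_t\notin I_i^p$ and with $\xi_t\in I_i^p$ are therefore, respectively,

$$\frac{q_i-q_i^p}{q_0q_1}\qquad\text{and}\qquad\frac{q_i^p+s_i}{q_0q_1}.$$

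Two consecutive runs thus have mean total length $c/(q_0q_1)$, and

$$\pi_i:=\mathrm P(\xi_t\in I_i^p)=(q_i^p+s_i)/c.$$

The marginal density is

$$(1-\pi_0-\pi_1)\,g+\pi_0g^{(0)}+\pi_1g^{(1)}=\Big(1-\frac{s_0+s_1}c\Big)g+\frac{c-g}c=1.$$

Finally, $\xi_t$ enters $I_i^p$ at a given time with probability $q_i^{p-1}q_0q_1/c\le q_i^p$. So one of $\xi_0,\dots,\xi_{n-1}$ lies in $I_i^p$ with probability at most $s_i+nq_i^p$. Apply the quantile function of $g$ to the same innovations. This gives an independent sample with density $g$, which coincides with $X_1,\dots,X_n$ unless such a visit occurs for an $i$ with $s_i>0$. ■

**Proof (of Theorem 5.1) :** (i) There is $\kappa>0$ such that $p_n\ge\kappa\log n$ along a subsequence. Choose $a$ with $1-a=e^{-2/\kappa}$. Let $h=1$ on $I_0$ and $h=-a/(1-a)$ on $I_1$. For $\gamma>0$, take $g=1+\gamma h/\sqrt n$ and $c=1+\gamma/\sqrt n$.

Then $s_0=0$, and on $I_1$ we have $s_1g=(c-g)q_1\le c-g$. So Lemma 5.2 applies for large $n$. Since $q_1\le1-a$, along the subsequence it gives a distance at most $\gamma/\sqrt n+1/n$. The power of $\phi_n$ against $\mathrm P_{n,\gamma h}$ is therefore at most $\alpha+o(1)$ along the subsequence.

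By (9), we may fix $\gamma$ so large that the power of $\varphi_n^*$, with the critical value corresponding to $\mathrm P_0$, has lower limit greater than $\alpha$. If $\mathrm E|\phi_n-\varphi_n^*|$ tended to zero under $\mathrm P_0$, it would do so under $\mathrm P_{n,\gamma h}$ by contiguity. This is a contradiction.

(ii) Let $\epsilon_n=\sup|g_n-1|$, and take $a=1/2$, $g=g_n$ and $c=1+4\epsilon_n$. Then $c-g\ge3\epsilon_n$ and $s_i\le5\epsilon_n/2$, so Lemma 5.2 applies as soon as $\epsilon_n\le1/5$. Moreover $s_i\to0$, and

$$nq_i^{p_n}\le n\Big(\frac{1+\epsilon_n}2\Big)^{2\log n}=n^{1-2\log2+o(1)}\longrightarrow0.$$

So the alternative is at total variation distance $o(1)$ from a member of $\mathcal G_{p_n}$. ■

Part (ii) applies in particular to any test whose level is guaranteed over all stationary associated sequences with uniform marginal and geometrically decreasing covariances, however its critical value is estimated. Combining Theorems 3.1, 4.1(i) and 5.1(i), we obtain the announced characterization.

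**Corollary 5.3** *For a sequence of positive integers $p_n$, the following are equivalent:*

*(a) $p_n=o(\log n)$;*

*(b) there are tests $\phi_n$, of level at most $\alpha$ over $\mathcal M_{p_n}$ for every $n$, such that $\mathrm E|\phi_n-\varphi_n^*|\to0$ under every law satisfying (A1) and (A2).*

## 6 A tabulated test for Markov chains

When $p=1$, the level can also be guaranteed using the tables for independent observations. Let $n\ge4$ and $n'=n-\lceil n^{2/3}\rceil$. Draw independent uniform variables $U_1,\dots,U_{n'}$, independent of the data. For $t=1,\dots,n-1$ in turn, select the largest unused $U_i$ not exceeding $X_t$, if there is one, and put $Y_i=X_{t+1}$. Put $Y_i=1$ if $U_i$ is never used. Define

$$\widetilde Z_n(x)=\frac1{\sqrt{n'}}\sum_{i=1}^{n'}\big(\mathbb I_{\{Y_i\le x\}}-x\big).$$

**Theorem 6.1** *Under every law in $\mathcal M_1$, $\sup_x\widetilde Z_n(x)$ is stochastically no larger than Smirnov's one-sided statistic for $n'$ independent uniform variables. Under $\mathrm P_0$, and hence under alternatives contiguous to it, $\sup_x|\widetilde Z_n(x)-Z_n(x)|\to0$ in probability.*

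**Proof :** Attach an independent innovation $\varepsilon_i'$ to each $U_i$. Generate the chain using $\varepsilon_i'$ at the step following the selection of $U_i$, and fresh innovations at the other steps. Each innovation is used at most once and is chosen before being seen, so the joint law of the chain and the $U_i$ is unchanged. By stationarity, the variables $\Phi(U_i;\varepsilon_i')$ are independent and uniform. By monotonicity, $\Phi(U_i;\varepsilon_i')\le Y_i$. This proves the first assertion.

Now work under $\mathrm P_0$, and let $J$ be the number of unused $U_i$. Suppose $J>0$, and let $x$ be the smallest unused value. Every $X_t\ge x$, $t<n$, selected some $U_i\ge x$, and no other $X_t$ did. Hence

$$J=\#\{i:U_i\ge x\}-\#\{t<n:X_t\ge x\}.$$

As a function of $x$, the right side equals $-(n-1-n')(1-x)$ plus a centered term. That term is $O_{\mathrm P}(\sqrt n)$ uniformly on $[0,1]$, and $o_{\mathrm P}(\sqrt n)$ uniformly on $[1-n^{-1/12},1]$. It follows that $J=o_{\mathrm P}(\sqrt n)$.

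There are thus $n-1-n'+J=o_{\mathrm P}(n)$ times $t$ at which nothing is selected. Each is recognized before $X_{t+1}$ is seen, so the discarded values $X_{t+1}$ are the initial terms of an independent uniform sequence. By Doob's maximal inequality, their contribution to $Z_n$ is uniformly $o_{\mathrm P}(1)$. Since $n'/n\to1$, the second assertion follows. ■

The other side is tested by replacing $X_t$ with $1-X_t$, which preserves $\mathcal M_1$.
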